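# Two non-terminals suffice: complexity of the most probable string of a given length and of the joint spectral radius in dimension two

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable string of a Stochastic Regular Grammar is **NP**-hard, but the classical reductions need more non-terminals as the instance grows. We prove that two non-terminals are enough when the length of the string is prescribed, the alphabet is part of the input and probabilities are written in binary. The problem is then **NP**-complete if the length is given in unary. If the length is given in binary, approximating the best probability is **PSPACE**-complete. The same construction shows that computing the joint spectral radius of a finite set of positive $2\times2$ matrices, to a precision given in binary, is **PSPACE**-complete. For hidden Markov models with emissions on states, and lengths in unary, we locate the frontier exactly: the problem is polynomial with two states and **NP**-complete with three. We also obtain **NP**-completeness for translation schemes with two non-terminals.

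**Keywords:** stochastic languages, hidden Markov models, stochastic translations, joint spectral radius, computational complexity.

## 1 Introduction

One attraction of non-deterministic stochastic grammars is that they can be much smaller than deterministic ones. Casacuberta and de la Higuera [7] showed the price of this economy: finding the most probable string, or the most probable translation, becomes **NP**-hard. Goodman [10] had obtained **NP**-completeness for the most likely output of a given length of a hidden Markov model. Lyngsø and Pedersen [14] strengthened the inapproximability, and de la Higuera and Oncina [12] gave an algorithm that is polynomial in the inverse of the best probability.

These reductions store the instance in the states. Models used in practice often have very few states and a large alphabet, as in the three-state left-to-right models of speech recognition. One may hope that such small models can be decoded exactly.

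Some hardness results with few states are known in neighbouring settings. De Campos [6] treats tree-shaped networks whose variables take few values, but each node has its own table. Bell and Semukhin [3] prove **NP**-hardness of emptiness for probabilistic acceptors with two commuting letters and a few dozen states. Mortality of $2\times2$ matrices is **NP**-hard [2], by an argument that needs negative entries. On the algorithmic side, Wu and He [18] optimize matrix products by maintaining convex hulls, and show that this takes polynomial time for pairs of $2\times2$ matrices with entries 0 and 1.

For long strings, the best probability is governed by the *joint spectral radius* of the rule matrices. This quantity also determines the stability of switched linear systems [13]. It is **NP**-hard to approximate when the dimension is unbounded [17]. Boundedness of all products is undecidable [5], even in dimension 47 [4]. We know of no earlier hardness result for the joint spectral radius in dimension two. The positive planar case looks particularly favourable, since its continuous-time analogue has a simple stability criterion [11].

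We show that the smallest non-deterministic grammars are already intractable. Throughout, the alphabet is part of the input and rational numbers are written in binary.

- With two non-terminals, the problem of the most probable string of a length given in unary is **NP**-complete (Theorem 1).
- With the length $d$ in binary, approximating the best probability is **PSPACE**-complete. Two non-terminals suffice for hardness, even within a factor $2^{d^\kappa}$ for any fixed $\kappa<1$ (Theorem 2).
- Computing the joint spectral radius of a finite set of positive $2\times2$ matrices to a precision given in binary is **PSPACE**-complete (Theorem 3).
- For hidden Markov models with emissions on states and lengths in unary, two states give a polynomial problem and three give an **NP**-complete one (Theorems 4 and 5).

Theorem 6 gives the consequences for translation. The dimension in Theorems 1–3 is optimal, since the problems are trivial in dimension one.

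The reductions store the whole configuration of a counter machine in the direction of a plane vector. Each letter rotates this vector and shortens it slightly, and the loss of length reveals an illegal step. The machines, the idea of checking quantified choices by counting, and the packing of several counters into one number are adapted from the counter-stack automata of Fearnley and Jurdziński [8]. Their simulation relies on a finite control and exact inequality tests. The main step here is to replace both by products of positive $2\times2$ matrices.

## 2 The Most Probable String Problem with Two Non-terminals

We use the grammars of [7].

**Definition 1:** A *Stochastic Regular Grammar* (*SRG*) $G=\langle N,\Sigma,R,S,P\rangle$ has non-terminals $N$, terminals $\Sigma$, a start symbol $S$, and rules of the forms $X\to aY$ and $X\to a$. The function $P$ gives each rule a positive rational probability, and the probabilities of the rules with the same left-hand side add up to 1.

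**Definition 2:** The probability $pr_G(x)$ is the sum, over the derivations of $x$, of the product of the probabilities of the rules used. We write $opt_G(d)=\max_{x\in\Sigma^d}pr_G(x)$.

**Problem** *Restricted Most Probable String* (*RMPS*).
**Instance** An *SRG* $G$, a length $d$ in unary, and a rational $p>0$.
**Question** Is $opt_G(d)\ge p$?

In [7] the length is kept polynomial by requiring $d\le|N|$. We use unary notation instead, since $|N|$ will be fixed. For lengths in binary the string cannot be written out, so we ask for its probability. Logarithms are in base 2.

**Problem** *Long Most Probable String* (*LMPS*).
**Instance** An *SRG* $G$, a length $d$ and a rational $\varepsilon>0$, both in binary.
**Solution** A rational within $\varepsilon$ of $\log opt_G(d)$, or the answer that $opt_G(d)=0$.

We call such a problem **PSPACE**-complete if it can be solved in polynomial space and every language in **PSPACE** can be decided in polynomial time with one call to it.

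The reductions pass through the following machines.

**Definition 3:** A *prefix machine* with $m$ counters has a finite set $I$ of instructions and a target $z^*\in\mathbb Z^m$. An instruction $a$ has a *level* $\ell_a\in\{1,\dots,m\}$, a *pattern* $s_a\in\mathbb Z^m$ that is zero after coordinate $\ell_a$, and a *displacement* $\delta_a\in\mathbb Z^m$. It is *enabled* at a configuration $z\in\mathbb Z^m$ if $z$ and $s_a$ agree on their first $\ell_a$ coordinates, and it then leads to $z+\delta_a$.

A word over $I$ is a *run* if it can be executed from the configuration $0$. A run is *accepting* if it ends at $z^*$. For integers $B>L\ge1$, the machine is *$(L,B)$-bounded* if:

- no run is longer than $L$, and every accepting run has length $L$;
- the target, all the vectors $s_a$ and $s_a+\delta_a$, and all configurations reached by runs lie in $\{0,\dots,B\}^m$.

*The sum machine.* An instance of *Subset Sum*, which is **NP**-complete [9], consists of positive integers $q_1,\dots,q_L$ and a goal $q$. Take two counters and the target $(L,q)$. For $1\le j\le L$ and $b\in\{0,1\}$, the instruction $(j,b)$ has level 1, pattern $(j-1,0)$ and displacement $(1,bq_j)$. This machine is $(L,B)$-bounded for $B=L+q+\sum_jq_j$. It has an accepting run if and only if some subset adds up to $q$.

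*The formula machine.* Consider a formula
$$Q_ny_n\cdots Q_1y_1\ (C_0\wedge\dots\wedge C_{k-1}),$$
where each $Q_i$ is $\exists$ or $\forall$ and each clause has at most three variables. Deciding its truth is **PSPACE**-complete [9]. Let $o_i$ be the number of clauses that mention $y_i$. The counters are, in this order,
$$c,\ h_1,\ f_1,\ \dots,\ h_n,\ f_n,$$
and the target is $(k+n,0,\dots,0)$. There are two kinds of instructions.

- For each clause $C_j$ and each satisfying assignment of its variables, an instruction of level 1 tests $c=j$. It adds 1 to $c$, and adds 1 to $h_i$ for every variable $y_i$ that this assignment makes true.
- For $1\le i\le n$ and $b,f\in\{0,1\}$, with $b=f$ required when $Q_i=\forall$, a *closing instruction* of level $2i+1$ tests
$$c=k+i-1,\qquad h_j=f_j=0\ \ (j<i),\qquad h_i=b\,2^{i-1}o_i,\qquad f_i=f.$$
It sets $h_i$ to 0 and $f_i$ to $1-f$. It sets $c$ to 0 if $f=0$, and to $k+i$ if $f=1$. This is a fixed displacement, because the old values have been tested.

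Put $L_0=k$, $L_i=2L_{i-1}+2$ and $L=L_n$.

As an illustration, take $\forall y_2\exists y_1\,(y_1\vee y_2)\wedge(\bar y_1\vee\bar y_2)$. Writing configurations as strings of five digits, an accepting run is
$$\begin{aligned}00000&\to11000\to22000\to00100\to11100\to22100\to30000\to00001\\&\to10011\to20021\to00121\to10131\to20141\to30041\to40000.\end{aligned}$$
The first line treats $y_2=0$ and the second treats $y_2=1$. The final test $h_2=4$ confirms that all four choices of $y_2$ on the second line were 1.

**Lemma 1:** The formula machine is $(L,L+1)$-bounded. It has an accepting run if and only if the formula is true.

**Proof of Lemma 1:** Call a configuration *$i$-clean* if $c=0$ and $h_j=f_j=0$ for all $j\le i$. An *$i$-phase* is an execution of $L_i$ instructions from such a configuration. We prove the following by induction on $i$, for every $i$-clean starting configuration.

(a) After fewer than $L_i$ instructions, $c<k+i$. An $i$-phase ends with $c=k+i$ and $h_j=f_j=0$ for $j\le i$. For $j>i$, it leaves $f_j$ unchanged and increases $h_j$ by an amount between 0 and $2^io_j$.

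(b) Let $b_{i+1},\dots,b_n\in\{0,1\}$. Some $i$-phase increases every $h_j$ with $j>i$ by exactly $b_j2^io_j$ if and only if $Q_iy_i\cdots Q_1y_1\,(C_0\wedge\dots\wedge C_{k-1})$ is true when $y_j=b_j$ for $j>i$.

A 0-phase chooses a satisfying assignment for each clause in turn. It increases every $h_j$ by $b_jo_j$ exactly when all these choices agree with $b_1,\dots,b_n$. This settles $i=0$.

For $i\ge1$, an execution from an $i$-clean configuration must follow this order for as long as it continues:

1. an $(i-1)$-phase;
2. a closing instruction for $y_i$ with $f=0$, which leaves an $(i-1)$-clean configuration with $h_i=0$ and $f_i=1$;
3. a second $(i-1)$-phase;
4. a closing instruction for $y_i$ with $f=1$.

This gives (a). For $j>i$, each of the two inner phases adds between 0 and $2^{i-1}o_j$ to $h_j$. The total is therefore $b_j2^io_j$ exactly when both add $b_j2^{i-1}o_j$. Each closing instruction also requires the preceding phase to add $b\,2^{i-1}o_i$ to $h_i$, for its own value $b$.

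By induction, the required $i$-phase exists exactly when the two closing instructions can be chosen so that the inner formula is true with $y_i=b$ for both of their values $b$. These values are 0 and 1 if $Q_i=\forall$, and they are free if $Q_i=\exists$. This gives (b).

Now take $i=n$. No instruction is enabled when $c=k+n$, so the statements on runs follow. All counters remain non-negative, $c\le k+n\le L$, $f_i\le1$, and each $h_i$ grows by at most 1 per step. The vectors $s_a$ and $s_a+\delta_a$ also have entries between 0 and $L$. ▽

We now turn any $(L,B)$-bounded machine into matrices. Vectors are rows and the norm is Euclidean. For a parameter $0<\rho\le1$, put
$$K=100B^2,\qquad\gamma=K^{-4m-2},\qquad\Delta=\gamma\rho^2,\qquad\tau=1-\Delta/32.$$
Give each configuration $z$ the angle
$$\theta(z)=\frac\pi4+\rho\sum_{j=1}^m(z_j-z_j^*)K^{-j}$$
and the orthonormal pair
$$u(z)=(\cos\theta(z),\sin\theta(z)),\qquad u^\perp(z)=(-\sin\theta(z),\cos\theta(z)).$$

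Let $z,s\in\{0,\dots,B\}^m$ and $0\le\ell\le m$. Summing a geometric series from the first coordinate at which they differ gives
$$\begin{aligned}|\theta(z)-\theta(s)|&\le2B\rho K^{-\ell-1}&&\text{if they agree on the first }\ell\text{ coordinates},\\|\theta(z)-\theta(s)|&\ge\rho K^{-\ell}/2&&\text{otherwise.}\end{aligned}\tag{1}$$
Since $B\ge2$, any two of these angles differ by at most $\rho/100$. In particular, they are all within $1/100$ of $\pi/4$.

For each instruction $a$, choose a number $\eta_a$ with
$$\gamma K^{2\ell_a}\le\eta_a\le4\gamma K^{2\ell_a}.\tag{2}$$
Writing $s_a'=s_a+\delta_a$, define
$$M_a=u(s_a)^{\mathsf T}u(s_a')+(1-\eta_a)\,u^\perp(s_a)^{\mathsf T}u^\perp(s_a').$$
If $\eta_a$ were 0, this would be the rotation sending every $u(z)$ to $u(z+\delta_a)$. The factor $1-\eta_a$ charges for any deviation from the pattern:
$$\|vM_a\|^2=\|v\|^2-\eta_a(2-\eta_a)\,\langle v,u^\perp(s_a)\rangle^2.\tag{3}$$
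As $0<\eta_a<1$, no $M_a$ increases the norm. By (2), an instruction that inspects finer digits of the angle charges at a higher rate.

For a word $w=a_1\cdots a_t$, write $M_w=M_{a_1}\cdots M_{a_t}$ and $F(w)=u(0)M_wu(z^*)^{\mathsf T}$.

**Lemma 2:** If $w$ is an accepting run, then $F(w)\ge1-\Delta/250$. Every other word $w\in I^\star$, of any length, has $|F(w)|\le\tau$.

**Proof of Lemma 2:** Let $a_1\cdots a_r$ be the longest prefix of $w$ that is a run, so that $r\le L$. Let $z_0,\dots,z_r$ be its configurations and put $v_t=u(0)M_{a_1}\cdots M_{a_t}$.

First we check that $v_t$ follows the machine. We have $\langle u(z),u^\perp(s)\rangle=\sin(\theta(z)-\theta(s))$. Hence, for $1\le t\le r$,
$$\|u(z_{t-1})M_{a_t}-u(z_t)\|=\eta_{a_t}\,|\sin(\theta(z_{t-1})-\theta(s_{a_t}))|\le4\rho K^{-2m-2}.$$
The matrices do not increase norms, so these errors at most add up. Since $4L\le K/50$,
$$\|v_t-u(z_t)\|\le\rho K^{-2m-1}/50=\sqrt\Delta/50\qquad(0\le t\le r).\tag{4}$$
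Combining (1) and (4), for $s\in\{0,\dots,B\}^m$ and $1\le\ell\le m$ we obtain
$$\begin{aligned}|\langle v_t,u^\perp(s)\rangle|&\le3B\rho K^{-\ell-1}&&\text{if }z_t,s\text{ agree on the first }\ell\text{ coordinates},\\|\langle v_t,u^\perp(s)\rangle|&\ge\rho K^{-\ell}/4&&\text{otherwise.}\end{aligned}\tag{5}$$

Suppose that $w$ is an accepting run. By (2), (3) and (5), a step of level $\ell$ lowers the squared norm by at most
$$8\gamma K^{2\ell}\cdot9B^2\rho^2K^{-2\ell-2}=\frac{72\Delta}{10^4B^2}.$$
Since $L<B$ and $B\ge2$, the total loss is at most $36\Delta/10^4$. By (4),
$$F(w)^2=\|v_L\|^2-\langle v_L,u^\perp(z^*)\rangle^2\ge1-\frac{36\Delta}{10^4}-\frac\Delta{2500}=1-\frac\Delta{250}.$$
Also $0<F(w)\le1$, using (4) again. Thus $F(w)\ge F(w)^2$, which proves the first claim.

Suppose that $w$ is not a run. The instruction following $a_1\cdots a_r$ is not enabled at $z_r$. If its level is $\ell$, it lowers the squared norm by at least
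$$\gamma K^{2\ell}\cdot\rho^2K^{-2\ell}/16=\Delta/16.$$
Later letters cannot restore this loss.

Finally, suppose that $w$ is a run ending at $z_r\ne z^*$. Then (5), with $s=z^*$ and $\ell=m$, gives
$$\langle v_r,u^\perp(z^*)\rangle^2\ge\rho^2K^{-2m}/16\ge\Delta/16.$$
In both of the last two cases $F(w)^2\le1-\Delta/16\le\tau^2$. ▽

Next we choose the parameters so that no entry is negative. With $\alpha=\theta(s_a)$ and $\beta=\theta(s_a')$,
$$M_a=\begin{pmatrix}\cos(\beta-\alpha)-\eta_a\sin\alpha\sin\beta&\ \ \sin(\beta-\alpha)+\eta_a\sin\alpha\cos\beta\\-\sin(\beta-\alpha)+\eta_a\cos\alpha\sin\beta&\ \ \cos(\beta-\alpha)-\eta_a\cos\alpha\cos\beta\end{pmatrix}.$$
Each product multiplying $\eta_a$ lies between $0.47$ and $0.53$. The diagonal entries always exceed $1/2$.

- For the **formula machine**, take $\rho=\gamma$ and $\eta_a=\gamma K^{2\ell_a}$. The off-diagonal entries are at least $0.47\gamma K^2-\gamma\ge\gamma$. So every $M_a$ is positive.
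- For the **sum machine**, take $\rho=\gamma K^3$ and $\eta_a=\sin(\beta-\alpha)/(\cos\alpha\sin\beta)$. Here $\gamma K^2\le\beta-\alpha\le1.01\gamma K^2$ and all levels are 1, so (2) holds. The lower left entry is 0 and the upper right entry is at least $\gamma$.

Let $e=(1,0)$. Add a start letter $\vdash$ and a restart letter $\diamond$, with matrices
$$M_\vdash=e^{\mathsf T}u(0),\qquad M_\diamond=\tau^{-1}u(z^*)^{\mathsf T}u(0).$$
The first is upper triangular and has norm 1. The second is positive.

All non-zero entries of all these matrices lie in $[\gamma,1]$. Round each of them *down* to a rational, with relative error at most $\xi=\Delta/(1000B)$, and call the resulting matrices $\widetilde M_a$. This requires $O(m\log B)$ bits of each entry and takes polynomial time. We will use the inequality
$$\frac{(1-\xi)^{L+1}(1-\Delta/250)}{\tau}\ge\Big(1-\frac\Delta{200}\Big)\Big(1+\frac\Delta{32}\Big)\ge1+\frac\Delta{40}.\tag{6}$$
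For a word $x$ over $I\cup\{\vdash,\diamond\}$, put $W(x)=e\widetilde M_xu(z^*)^{\mathsf T}$.

**Lemma 3:** For either machine, the following hold.

(a) If there is no accepting run, then $W(x)\le\tau$ for every $x$.

(b) If $w$ is an accepting run and $j\ge1$, then $x={\vdash}\,w(\diamond w)^{j-1}$ has length $j(L+1)$ and satisfies $W(x)\ge\tau(1+\Delta/40)^j$.

**Proof of Lemma 3:** Rounding down can only decrease $W$, so we prove (a) for the unrounded matrices. First let $x$ contain no $\diamond$.

- If $x$ is empty, its value is $1/\sqrt2<\tau$.
- If $x$ contains $\vdash$, write $x=x'{\vdash}w$ with $w\in I^\star$. Its value is $(eM_{x'}e^{\mathsf T})F(w)\le\tau$, by Lemma 2.
- Otherwise $x$ begins with an instruction $a$. By (3), this lowers the squared norm by $\eta_a(2-\eta_a)\sin^2\theta(s_a)\ge\gamma K^2/4\ge\Delta/16$. The value is again at most $\tau$.

In general, write $x=x_0\diamond x_1\cdots\diamond x_j$, where no $x_i$ contains $\diamond$. Since $eM_\vdash=u(0)$, the value of $x$ is $\tau^{-j}$ times the product of the values of $x_0,{\vdash}x_1,\dots,{\vdash}x_j$. It is therefore at most $\tau$.

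In (b), the unrounded value is $\tau(F(w)/\tau)^j$. Rounding multiplies it by at least $(1-\xi)^{j(L+1)}$. Now apply Lemma 2 and (6). ▽

It remains to normalize the weights. Let $\Gamma=I\cup\{\vdash\}$ for the sum machine and $\Gamma=I\cup\{\vdash,\diamond\}$ for the formula machine. Index rows and columns by the two non-terminals $S$ and $A$, in this order. Put
$$\lambda=\frac1{4|\Gamma|},\qquad U=\lambda\sum_{a\in\Gamma}\widetilde M_a,\qquad\mathbf 1=(1,1)^{\mathsf T}.$$
The row sums of $U$ are at most $1/2$, so $g=Ug+\mathbf 1$ has a unique solution, which is positive and rational. Define $G$ over $\Gamma\cup\{\dashv\}$ by
$$P(X\to aY)=\lambda\,\widetilde M_a[X,Y]\,\frac{g_Y}{g_X},\qquad P(X\to{\dashv})=\frac1{g_X},$$
omitting rules of probability zero. The equation for $g$ says that $G$ is an *SRG*. It generates only strings $x{\dashv}$ with $x\in\Gamma^\star$. The factors $g_X$ telescope and $u(z^*)=(1,1)/\sqrt2$, so
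$$pr_G(x{\dashv})=\frac{\sqrt2\,\lambda^{|x|}}{g_S}\,W(x).\tag{7}$$
Write $J_d=\sqrt2\,\lambda^{d-1}\tau/g_S$. By Lemma 3, for $d=j(L+1)+1$,
$$\begin{aligned}opt_G(d)&\le J_d&&\text{if there is no accepting run},\\opt_G(d)&\ge J_d\,(1+\Delta/40)^j&&\text{if there is one.}\end{aligned}\tag{8}$$
This holds with $j=1$ for the sum machine, and with every $j\ge1$ for the formula machine.

**Theorem 1:** *RMPS* is **NP**-complete for grammars with two non-terminals $S$ and $A$, even if there is no rule of the form $A\to aS$.

**Proof of Theorem 1:** A string of length $d$ can be guessed and its probability computed in polynomial time. For hardness, use the sum machine and $d=L+2$. All its matrices are upper triangular. By approximating $\sqrt2$ from above, compute a rational $p$ with $J_d<p\le J_d(1+\Delta/40)$. By (8), $opt_G(d)\ge p$ exactly when the *Subset Sum* instance has a solution. ▽

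**Theorem 2:** *LMPS* is **PSPACE**-complete, both for arbitrary grammars and for grammars with two non-terminals. For every fixed $0<\kappa<1$, the two-non-terminal case remains **PSPACE**-hard when an additive error $d^\kappa$ is allowed in $\log opt_G(d)$.

**Proof of Theorem 2:** Use the formula machine. Choose an integer $j>(320B/\Delta)^{1/(1-\kappa)}$ with polynomially many bits, and let $d=j(L+1)+1\le2jB$. In the two cases of (8), the bounds on $\log opt_G(d)$ differ by
$$j\log(1+\Delta/40)\ge j\Delta/40>8Bj^\kappa\ge4d^\kappa.$$
The number $\log J_d+j\Delta/80$ can be computed within $1/2$ in polynomial time. Comparing it with an estimate of error at most $d^\kappa$ decides the formula.

For the upper bound, let $G$ be any *SRG* and assume $\varepsilon\le1$. Guess a string one letter at a time. Keep only its current length and its forward vector, whose coordinate $X$ is the probability of deriving the current prefix followed by $X$.

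Store each coordinate in floating point, rounding down with relative error at most $\varepsilon/(4d)$ per letter. The logarithm of a non-zero coordinate has absolute value $O(d\,|G|)$, where $|G|$ is the encoding length. Thus mantissas and exponents have polynomially many bits. There are no subtractions, so the final value $\widetilde{pr}(x)$ satisfies
$$\big(1-\varepsilon/(4d)\big)^d\,pr_G(x)\le\widetilde{pr}(x)\le pr_G(x).$$
It is zero exactly when $pr_G(x)$ is zero. Otherwise the error in its logarithm is at most $\varepsilon/2$.

Whether some $\widetilde{pr}(x)$ reaches a given floating-point number can thus be decided in non-deterministic polynomial space. By Savitch's theorem [15], it can be decided in polynomial space. Try all floating-point numbers of the chosen format, and return the logarithm of the largest one reached, within $\varepsilon/2$. ▽

We turn to the limit of long strings.

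**Definition 4:** For a finite set $\mathcal M$ of non-negative square matrices, let $\nu_d$ be the largest sum of the entries of a product of $d$ of them. The *joint spectral radius* is $jsr(\mathcal M)=\lim_d\nu_d^{1/d}$.

We use two standard inequalities [13]. First, $jsr(\mathcal M)^d\le\nu_d$. Second, every product of $d$ matrices of $\mathcal M$ has spectral radius at most $jsr(\mathcal M)^d$.

**Problem** *Planar Joint Spectral Radius* (*PJSR*).
**Instance** A finite set $\mathcal M$ of $2\times2$ matrices with positive rational entries, and a rational $\varepsilon>0$ in binary.
**Solution** A rational within $\varepsilon$ of $jsr(\mathcal M)$.

**Theorem 3:** *PJSR* is **PSPACE**-complete. For the same sets of matrices, it is **PSPACE**-hard to distinguish $jsr(\mathcal M)<1$ from $jsr(\mathcal M)>1$.

**Proof of Theorem 3:** Use the formula machine and let $\mathcal M=\{\widetilde M_a:a\in I\cup\{\diamond\}\}$. These matrices are positive.

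Suppose that the formula is false. An unrounded product without $\diamond$ has norm at most 1. For $j\ge1$ and $w_0,\dots,w_j\in I^\star$, Lemma 2 gives
$$\|M_{w_0\diamond w_1\cdots\diamond w_j}\|\le\tau^{-j}\prod_{i=1}^{j-1}|F(w_i)|\le\tau^{-1}.$$
The rounded products are non-negative and entrywise no larger. Hence $jsr(\mathcal M)\le1$.

Suppose that the formula is true, and let $w$ be an accepting run. The matrix $M_wM_\diamond$ has rank one and spectral radius $F(w)/\tau$. The spectral radius of a non-negative matrix is monotone in its entries. By (6), that of $\widetilde M_w\widetilde M_\diamond$ is therefore at least $1+\Delta/40$. Since $L+1=B$,
$$jsr(\mathcal M)\ge(1+\Delta/40)^{1/B}\ge1+\Delta/(80B).$$
This gap has polynomially many bits, so *PJSR* is **PSPACE**-hard. Dividing all the matrices by $1+\Delta/(160B)$ proves the second statement.

For the upper bound, consider any instance. Let $\mu$ be its smallest entry and fix $M\in\mathcal M$. If a product $Z$ attains $\nu_d$, every entry of $MZM$ is at least $\mu^2\nu_d$. Hence $\mu^2\nu_d\le jsr(\mathcal M)^{d+2}$, and
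$$jsr(\mathcal M)\le\nu_d^{1/d}\le jsr(\mathcal M)\,(\nu_1/\mu)^{2/d}.$$
A length $d$ with polynomially many bits makes the difference at most $\varepsilon/2$. The procedure of Theorem 2 uses only non-negativity, so it approximates $\log\nu_d$ to the required precision in polynomial space. ▽

## 3 Hidden Markov Models and Translation Schemes

In a grammar, the emitted letter may depend on both ends of a transition. In a hidden Markov model it depends on one state only. This moves the frontier by exactly one state.

**Definition 5:** A *hidden Markov model* (*HMM*) has a rational initial distribution $\iota$, a rational stochastic transition matrix $T$, and a rational distribution $O(\sigma,\cdot)$ on $\Sigma$ for each state $\sigma$. The probability that its first $d$ outputs form $x$ is
$$\sum_{\sigma_1,\dots,\sigma_d}\iota(\sigma_1)\prod_{i=1}^{d-1}T[\sigma_i,\sigma_{i+1}]\prod_{i=1}^dO(\sigma_i,x_i).\tag{9}$$
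*RMPS* for *HMMs* asks whether this reaches $p$ for some $x\in\Sigma^d$, with $d$ in unary.

For a word $x$ of length $t$, let $v(x)$ be its forward vector. Its coordinate $\sigma$ is the part of (9), with $d=t$, in which $\sigma_t=\sigma$. Let $V_t=\{v(x):x\in\Sigma^t\}$. Let $H_t$ consist of the points of $V_t$ that are the unique maximizer of $\langle\cdot,\psi\rangle$ for some strictly positive vector $\psi$.

The algorithm keeps only $H_t$ at each step. This is the convex hull recursion used in [18]. We bound the size of $H_t$ by a monotonicity argument in the manner of Topkis [16].

The argument needs the four functions theorem [1]. It states that if non-negative functions on a finite distributive lattice satisfy
$$F_1(\sigma)F_2(\sigma')\le F_3(\sigma\wedge\sigma')F_4(\sigma\vee\sigma')\quad\text{for all }\sigma,\sigma',$$
then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$.

**Theorem 4:** For an *HMM* with two states, $|H_t|\le1+t(|\Sigma|-1)$. A most probable string of length $d$ can be found with $O(d^2|\Sigma|^2\log(2d|\Sigma|))$ arithmetic operations, on numbers of length polynomial in $d$ and the size of the model. The same holds if $T$ and $O$ are arbitrary non-negative rational tables that depend on the position.

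**Proof of Theorem 4:** The bound is clear if $V_t=\{0\}$, so assume otherwise. We order the variables as follows.

- Order the two states at position 1 arbitrarily. At each later position, order them so that the transition table leading to that position has a non-negative determinant.
- At each position, order the letters by increasing ratio of their emission weight in the higher state to that in the lower state. The ratio may be infinite. Ties, and letters with both weights zero, are placed arbitrarily.
- For each point of $H_t$, choose a positive vector for which it is the unique maximizer. List these vectors as $\psi_1,\dots,\psi_r$, by increasing ratio of the higher coordinate to the lower one in the order of position $t$.

State sequences and words now form products of chains. Write $Z(x,j)=\langle v(x),\psi_j\rangle$. This is a sum, over state sequences, of products of entries of $\iota$, the transition tables, the emission tables and the table $(\sigma,j)\mapsto\psi_j(\sigma)$.

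Each of the tables with two arguments has non-negative $2\times2$ minors in the chosen orders. Each such table $D$ therefore satisfies
$$D(p,q)\,D(p',q')\le D(p\wedge p',q\wedge q')\,D(p\vee p',q\vee q').$$
For $\iota$, the corresponding relation is an equality. Multiplying these relations and applying the four functions theorem to state sequences gives
$$Z(x,j)\,Z(x',j+1)\le Z(x\wedge x',j)\,Z(x\vee x',j+1).$$

Let $x$ maximize $Z(\cdot,j)$ and let $x'$ maximize $Z(\cdot,j+1)$. We have $Z(x\wedge x',j)\le Z(x,j)$ and $Z(x,j)>0$. It follows that $x\vee x'$ also maximizes $Z(\cdot,j+1)$.

We can thus choose maximizers $x^{(1)}\le\dots\le x^{(r)}$. They are distinct because their forward vectors are distinct. A chain in a product of $t$ chains of size $|\Sigma|$ has at most $1+t(|\Sigma|-1)$ elements, which proves the bound.

For the algorithm, positive vectors with a unique maximizer are dense in the non-negative quadrant. Hence $H_t$ and $V_t$ give the same maximum for every $\psi\ge0$. Appending a letter multiplies the forward vector by a non-negative matrix. The one-letter extensions of $H_t$ therefore give the same maxima as $V_{t+1}$ for every $\psi\ge0$.

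So $H_{t+1}$ is the set of vertices of the upper right convex hull of these $O(t|\Sigma|^2)$ points in the plane. It is found by sorting and scanning. Keep a back pointer with each vertex, and finish by maximizing the sum of the coordinates over $H_d$. ▽

**Theorem 5:** *RMPS* is **NP**-complete for *HMMs* with three states, even if they start in state 1 and have the fixed left-to-right transition matrix
$$T=\begin{pmatrix}1/2&1/2&0\\0&0&1\\0&0&1\end{pmatrix}.$$

**Proof of Theorem 5:** Membership in **NP** is as before. Take the upper triangular matrices of the sum machine, with $\Gamma=I\cup\{\vdash\}$ and $\lambda=1/(4|\Gamma|)$. For $a\in\Gamma$, put
$$O(1,a)=2\lambda\widetilde M_a[S,S],\qquad O(2,a)=2\lambda\widetilde M_a[S,A],\qquad O(3,a)=\lambda\widetilde M_a[A,A].$$
This uses at most half the emission probability of each state. Spread the rest evenly over $16|\Gamma|$ new letters, and define their upper triangular matrices $\widetilde M_a$ by the same three equations.

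The new matrices have entries at most $1/4$, and hence norm at most $1/2$. The old ones have norm at most 1. A word containing a new letter thus has $W(x)\le1/2<\tau$, and Lemma 3(a) still holds.

After the first output, entering state 1, 2 or 3 and emitting $a$ has probability $\lambda\widetilde M_a[S,S]$, $\lambda\widetilde M_a[S,A]$ or $\lambda\widetilde M_a[A,A]$ respectively. The output $a_0x$ therefore has probability
$$O(1,a_0)\,\lambda^{|x|}\,e\widetilde M_x\mathbf 1=\sqrt2\,O(1,a_0)\,\lambda^{|x|}\,W(x).$$
Take $d=L+2$ and $J=\sqrt2\,\lambda^{L+1}\tau\max_aO(1,a)$. By Lemma 3, any rational $p$ with $J<p\le J(1+\Delta/40)$ separates the positive instances of *Subset Sum* from the negative ones. ▽

Both sides of this frontier carry over to translation.

**Definition 6:** A *letter-to-letter Stochastic Regular Syntax-Directed Translation Scheme* $E$ has rules $X\to aY,bY$ and $X\to a,b$, where $a$ is an input letter and $b$ is an output letter. Equivalently, it is an *SRG* over pairs $(a,b)$, and this defines $pr_E(x,y)$. It is *separable* if it is given with non-negative rational tables such that
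$$P(X\to aY,bY)=T_a[X,Y]\,O_a(X,b).$$

**Problem** *Most Probable Translation* (*MPT*).
**Instance** A letter-to-letter scheme $E$, an input string $x$, and a rational $p>0$.
**Question** Is there an output string $y$, necessarily of length $|x|$, with $pr_E(x,y)\ge p$?

**Theorem 6:** With two non-terminals, *MPT* is **NP**-complete. This remains true if the input alphabet has one letter, and it also remains true if the output alphabet has two letters. For separable schemes with two non-terminals, *MPT* is solvable in polynomial time.

**Proof of Theorem 6:** An output can be guessed and evaluated in polynomial time. For hardness, start from the grammar and threshold of Theorem 1.

For a one-letter input alphabet, use the reduction of [7]. Every rule reads the same input letter and outputs its original terminal. The input has length $L+2$.

For a two-letter output alphabet, replace the terminal $(j,b)$ by a new input letter $c_j$ with output $b$. Let $\vdash$ and $\dashv$ be input letters with output 0. The translations of ${\vdash}\,c_1\cdots c_L\,{\dashv}$ correspond to strings of the grammar with the same probabilities. These include ${\vdash}\,w\,{\dashv}$ for every accepting run $w$, so the same threshold applies.

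For a separable scheme and a fixed input, $pr_E(x,y)$ has the form (9). The tables at a position $i<|x|$ are $T_{x_i}$ and $O_{x_i}$. The last emission table is given by the terminating rules. Theorem 4 applies. ▽

## 4 Conclusions

Keeping a non-deterministic grammar small does not make exact decoding tractable. When the alphabet is part of the input, two non-terminals give **NP**-completeness for lengths in unary and **PSPACE**-completeness of approximation for lengths in binary. These are the complexities that hold with any number of non-terminals. Computing the joint spectral radius of positive $2\times2$ matrices to a precision given in binary is also **PSPACE**-complete. For hidden Markov models with emissions on states and lengths in unary, the change from polynomial to **NP**-complete occurs between two and three states.

The constructions use growing alphabets and probabilities with polynomially many bits, and the relative gaps in Theorems 1, 3, 5 and 6 are exponentially small. Two questions are left open. Is *RMPS* polynomial for two non-terminals over each fixed alphabet? Can the joint spectral radius of positive $2\times2$ matrices be compared *exactly* with 1 in polynomial space? Theorem 3 gives only the lower bound for that problem.
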